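# One Class Classification using Contradictions: The Learning Curve is the Isoperimetric Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what contradictions, that is, Universum samples on the decision boundary, are worth in one class classification. For every hypothesis class of VC dimension $V$, including deep ReLU networks with learned features, $m$ Universum samples and a single normal sample give error at most $J\big(O(V\log(em/V)/(\lambda m))\big)$. The error counts missed anomalies as well as false alarms. Here $J$ is the inverse isoperimetric profile of a known reference distribution, and $\lambda$ is the density with which the Universum covers the boundary. The rest of the Universum may be noise, and the learner is not told which samples are useful. We prove a matching lower bound, logarithm included, for every reference distribution with a continuous positive density. On the cube, contradictions are asymptotically more informative than labeled examples of both classes, and we find the joint rate in contradictions and normal samples. Under the Gaussian measure the method also tolerates inexact contradictions.

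## 1. Introduction

An anomaly detector is trained on normal data and is then asked to reject inputs of a kind it has never seen. One class classifiers do this by fitting a region around the training set (Schölkopf et al., 2001). Their deep versions learn the features that describe the region (Ruff et al., 2018).

*Learning from contradictions* (Vapnik, 2006; Weston et al., 2006) supplies a second, unlabeled sample, the Universum, whose members belong to neither class. Dhar and Gonzalez Torres (2021) brought this idea to deep one class learning. Their DOC³ algorithm places the Universum on the decision boundary, and they argue that this constrains the unseen anomalous class too. Their theory stops short of that claim. It bounds false alarms only, so it also holds for a detector that accepts everything. It quantifies the benefit of the Universum only for a fixed feature map.

This leaves the central question open. Can points that belong to neither class reveal where the anomalies are, for an arbitrary deep model, and at what rate? The difficulty is that a boundary point carries no label and no orientation. Moreover, a hypothesis may pass through every such point and still accept a large anomalous region elsewhere. Our contributions are as follows.

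1. **Definition.** We model a Universum in which an unknown fraction of the samples lies on the true boundary and the remainder is noise (Definition 3.1).
2. **Formulation.** Among the hypotheses with nearly the most contradictions, we select the one of least perimeter. This is sound because the boundaries of a VC class are essentially no richer than the class itself (Proposition 3.2).
3. **Generalization Error.** We bound the two-sided error by the isoperimetric profile (Theorem 3.3), and show that the bound is optimal for every reference distribution (Theorem 3.4). On the cube we also determine how normal samples and contradictions combine (Theorem 3.5).
4. **Inexact Contradictions.** We give a version that only evaluates the classifier at points, and that tolerates samples at distance $\Delta$ from the boundary (Theorem 3.6).

All of these results concern sample complexity. We make no claim about running time.

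## 2. One class learning under inductive settings

Let $\Omega\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. The *reference distribution* $\mu$ is known to the learner and has a continuous positive density $p$ on $\Omega$. A *region* is a Borel subset of $\Omega$ with locally finite perimeter in $\Omega$. The acceptance set $\{f\ge1\}$ of a ReLU network is a region, being a finite union of polyhedra.

**Definition 2.1 (Inductive Setting).** Let $\mathcal H$ be a class of regions of VC dimension at most $V\ge1$. Let $S\in\mathcal H$ be the unknown normal region, with $\mu(S)>0$. Given i.i.d. normal samples $x_1,\dots,x_n\sim\mu(\cdot\mid S)$, the learner outputs a set $T$. Its error is $\mu(S\triangle T)$.

The error is the sum of the false alarms $\mu(S\setminus T)$ and the missed anomalies $\mu(T\setminus S)$. Under any test distribution whose density relative to $\mu$ is at most $K$, the misclassification rate is at most $K\mu(S\triangle T)$.

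For a confidence level $\delta\in(0,1]$ and a sample size $m\ge V$, put
$$k_m=V\log_2(4em/V)+\log_2(4/\delta).$$
The following baseline is standard.

**Proposition 2.2.** Let $n\ge V$. With probability at least $1-\delta$, a member of $\mathcal H$ of least measure among those containing all the normal samples has error at most $16k_n/n$.

The order $V/n$ cannot be improved for large $n$, even with labeled examples of both classes. This follows from the construction of Ehrenfeucht et al. (1989), with small balls in place of points.

We write $c,C$ for positive absolute constants and $c_d,C_d$ for constants that depend only on $d$. We make the measurability assumptions customary in VC theory. We also treat minima as attained. An approximate minimizer only adds its tolerance where minimality is used. Proofs are collected in Appendix A.

## 3. One class learning using Contradictions

### 3.1 Problem Formulation

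Let $\sigma$ be $(d-1)$-dimensional Hausdorff measure weighted by $p$. For a region $T$, let $\partial T$ be its *reduced boundary* in $\Omega$. Near each point of $\partial T$, the region looks like a halfspace at small scales. For a polyhedron, $\partial T$ is the union of the open facets. The perimeter of $T$ is $\operatorname{Per}(T)=\sigma(\partial T)$. A point is *decided* by $T$ if $T$ has Lebesgue density $0$ or $1$ there, and $\operatorname{dec}(T)$ denotes the set of such points.

A point $u$ is a *contradiction* for $T$ if $u\in\partial T$. For $T=\{f\ge1\}$ this implies the condition $f(u)=1$ used by DOC³. It also requires the decision to change at $u$. The collapsed network $f\equiv1$ therefore has no contradictions.

**Definition 3.1 (Universum Setting).** Assume $\operatorname{Per}(S)<\infty$. Independently of the normal samples, the learner receives i.i.d. points $u_1,\dots,u_m$ from an unknown distribution $U$ on $\Omega$. The restriction of $U$ to $\Omega\setminus\partial S$ has an arbitrary Lebesgue density. The *coverage modulus* of $U$ is
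$$\psi(s)=\sup\{\sigma(E):E\subseteq\partial S,\ U(E)\le s\}.$$
We call $U$ *$\lambda$-covering* if $U(E)\ge\lambda\sigma(E)$ for all Borel $E\subseteq\partial S$. In that case $\psi(s)\le s/\lambda$.

For example, suppose that a fraction $b$ of the Universum follows the normalized measure $\sigma$ on $\partial S$, and that the rest is noise. Then $U$ is $\lambda$-covering with $\lambda=b/\operatorname{Per}(S)$.

Counting contradictions is useful only if the count cannot be overfitted. This is not immediate from the VC dimension, because whether $z\in\partial T$ depends on infinitely many points near $z$. The next proposition shows that two nearby points are enough.

**Proposition 3.2.** Let $z_1,\dots,z_M\in\Omega$, with $2M\ge V$. There is a family of at most $(2eM/V)^V$ subsets of $\{1,\dots,M\}$ with the following property. For every $T\in\mathcal H$, some member $B$ of the family satisfies
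$$\{i:z_i\in\partial T\}\ \subseteq\ B\ \subseteq\ \{i:z_i\notin\operatorname{dec}(T)\}.$$

Write $\#E$ for the number of Universum samples in a set $E$. Maximizing $\#\partial T$ is not sufficient, because adding a distant island to $S$ loses no contradictions. We therefore break near-ties by perimeter:
$$\hat S\in\arg\min\Big\{\operatorname{Per}(T)\ :\ T\in\mathcal H,\ \ \#\partial T\ge\max_{T'\in\mathcal H}\#\partial T'-8k_m\Big\}.\tag{1}$$
The learner outputs whichever of $\hat S$ and $\Omega\setminus\hat S$ contains the normal sample $x_1$. It does not need to know $\lambda$, $\operatorname{Per}(S)$ or the amount of noise.

### 3.2 Analysis of Generalization Error

The *inverse isoperimetric profile* of $\mu$ is the largest mass that a given perimeter can cut off:
$$J(t)=\sup\{\mu(A):A\text{ a region},\ \mu(A)\le\tfrac12,\ \operatorname{Per}(A)\le t\}.$$

**Theorem 3.3 (Generalization Error Bound).** Let $m\ge V$ and $t=2\psi(136k_m/m)$. With probability at least $1-\delta$,
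$$\operatorname{Per}(S\triangle\hat S)\le t,$$
and hence $\hat S$ or its complement has error at most $J(t)$. On this event, the normal sample selects a set with error at most $J(t)$, except with probability at most $J(t)/\mu(S)$. In particular, for a $\lambda$-covering Universum the error bound is
$$J\!\left(\frac{272\,\big[V\log_2(4em/V)+\log_2(4/\delta)\big]}{\lambda m}\right).\tag{2}$$

The mechanism explains how contradictions act on the unseen class. The samples force $\partial\hat S$ to contain almost all of $\partial S$. Since $\hat S$ has no more perimeter than $S$, it has almost none left to spend elsewhere. An accepted anomalous region, however far from the data, would have to be enclosed by the small part where the two boundaries differ. Isoperimetry limits its mass.

The modulus $\psi$ also says which Universum distributions are good. Noise only dilutes the sample. Leaving a piece of boundary of measure $a$ uncovered adds $2a$ inside $J$.

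The next theorem shows that isoperimetry is the true obstacle, whatever the reference distribution.

**Theorem 3.4 (Matching Lower Bound).** There is an absolute constant $c>0$ with the following property. Take any $\mu$ as in Section 2, any $m\ge V\ge12$, $n\ge0$ and $\lambda>0$, and put
$$\varepsilon=J\!\left(\frac{c\,V\log(em/V)}{\lambda m}\right).$$
There is a finite class $\mathcal H$ of VC dimension at most $V$, whose members satisfy $\mu(S)\ge1/3$ and $0<\operatorname{Per}(S)\le1/\lambda$, on which learning is hard in the following sense. Let the Universum be the normalized measure $\sigma$ on $\partial S$, which is $\lambda$-covering and free of noise. Then every learner that uses $m$ contradictions and $n$ normal samples has, for some $S\in\mathcal H$, error at least $\varepsilon/3$ with probability at least $(1-\varepsilon)^n/3$.

For $n=1$ this probability is at least $1/6$. So at constant confidence, (2) is optimal up to an absolute constant inside $J$ and a factor of $3$ outside it. The logarithm is necessary here, although it can be removed when learning from labels (Hanneke, 2016).

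Further normal samples can correct $\hat S$ locally. Let $R(m,n)$ be the minimax expected error over targets and $\lambda$-covering Universums. We take it for the worst class of VC dimension at most $V$ whose members have measure at least $1/3$.

**Theorem 3.5 (Joint Rate).** Let $\mu$ be uniform on $(0,1)^d$. Let $m\ge V\ge12$ and $n\ge1$, and put
$$t=\frac{V\log(em/V)}{\lambda m},\qquad \rho=\min\Big\{1,\ \ t^{d/(d-1)},\ \ t\,n^{-1/d},\ \ \frac Vn\Big\}.$$
Then $c_d\,\rho\le R(m,n)\le C_d\,\rho\log(en)$.

In the term $t\,n^{-1/d}$, the gains from the two kinds of sample multiply. For instance, take $\lambda=1$, $m=n=V^2$ and $d\ge3$, and ignore logarithms. Proposition 2.2 gives $V^{-1}$ and Theorem 3.3 gives $V^{-1-1/(d-1)}$. The two samples together give the smaller error $V^{-1-2/d}$.

### 3.3 Algorithm Implementation

Rule (1) asks whether a point lies exactly on a boundary. We now remove this requirement when $\mu$ is the standard Gaussian measure.

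Some regularity is then necessary. A halfspace and the complement of a slab thinner than $\Delta$ have the same contradictions up to distance $\Delta$, yet they are far apart.

Let $u$ have law $\sigma|_{\partial S}/\operatorname{Per}(S)$, let $\nu(u)$ be the inner normal at $u$, and let $\xi$ be an independent standard Gaussian vector. We say that $S$ has *roughness at most* $\kappa\ge1$ if
$$\mathbb P\big[\mathbb 1_S(u\cos\theta+\xi\sin\theta)\ne\mathbb 1\{\langle\xi,\nu(u)\rangle>0\}\big]\le\kappa\theta\qquad(0<\theta\le1).\tag{3}$$
Every finite union of polyhedra has finite roughness. Indeed, the event in (3) requires the step to cross another facet hyperplane, or to land on the unexpected side of its own. Each of these has probability $O(\theta)$.

Given $\kappa$ and $\Delta>0$, set
$$\alpha=(\kappa\Delta)^{1/3},\qquad r=\alpha/\kappa,\qquad s=\alpha r,\qquad \beta=\alpha\log(1/\alpha)+k_m/m .$$
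For each Universum sample $\tilde u$, draw $\theta$ uniformly from $[0,r]$ and draw standard Gaussian vectors $\xi,g,g'$, all independently. Replace $\tilde u$ by the pair
$$\begin{aligned}x&=\cos s\,\big(\tilde u\cos\theta-\xi\sin\theta\big)+g\sin s,\\ x'&=\cos s\,\big(\tilde u\cos(r-\theta)+\xi\sin(r-\theta)\big)+g'\sin s .\end{aligned}\tag{4}$$
A set *separates* a pair if it contains exactly one of the two points. Let $\operatorname{NS}(T)$ be the probability that $T$ separates two standard Gaussian vectors with correlation $\cos r\cos^2s$. This quantity can be estimated from noise alone. With a sufficiently large absolute constant $C_0$, the rule is
$$\hat S\in\arg\min\{\operatorname{NS}(T):T\in\mathcal H\text{ separates all but at most }C_0\beta m\text{ of the pairs (4)}\}.\tag{5}$$

**Theorem 3.6 (Inexact Contradictions).** Let $S\in\mathcal H$ be a finite union of polyhedra with positive perimeter and roughness at most $\kappa$. Suppose that the Universum samples are i.i.d., and that each can be coupled to lie within distance $\Delta$ of a point with law $\sigma|_{\partial S}/\operatorname{Per}(S)$. Let $m\ge V$ and $\alpha,\beta\le1/2$. With probability at least $1-\delta$, the set (5) or its complement has error at most
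$$C\operatorname{Per}(S)\,\beta\sqrt{\log(1/\beta)} .$$

The constant does not depend on $d$. One normal sample again decides between the set and its complement.

## 4. Existing Approaches and Related Works

**Universum learning.** Earlier theory treats the Universum as a regularizer for a problem that is solved from labeled data. Sinz et al. (2007) relate the Universum SVM to Fisher discriminants and to projected SVMs. Zhang and LeCun (2017) and Dhar and Gonzalez Torres (2021) argue through Rademacher complexity. Dhar et al. (2019) use the Natarajan dimension. None of these bounds becomes small as $m$ grows while the labeled sample stays at one point.

**Learning from one class.** Distribution-free learning from positive examples is possible only for special classes (Natarajan, 1987; Ben-David et al., 2026). With a reference measure one can use minimum volume sets (Scott and Nowak, 2006). The principle that a set which covers the target and is no larger must be close to it comes from this literature (see also Liu et al., 2002). We apply it to boundaries.

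**Learning from boundary points.** Recovering a set from points on its boundary has been studied for convex bodies (Schütt and Werner, 2003) and for smooth manifolds of positive reach (Aamari and Levrard, 2019). Dissanayake and Dutta (2024) reconstruct classifiers from counterfactuals. Carlini et al. (2025) extract ReLU networks from boundary points located by adaptive queries. Fitting a surface of least area through a point cloud is an established idea in graphics (Zhao et al., 2001). Lipman (2021) uses it for neural networks, and his is the closest earlier formulation to (1). Our results differ from this body of work in two respects.

- **(Problem Setting)** The samples are passive and may be mostly noise. Theorem 3.3 needs no convexity, smoothness or reach.
- **(Guarantee)** We obtain finite-sample rates in terms of the VC dimension. They are optimal for each reference distribution and need not deteriorate with $d$.

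**Techniques.** Expansion turns local agreement into global agreement in co-training and self-training (Balcan et al., 2004; Wei et al., 2021). Gaussian perimeter controls learning from labels (Klivans et al., 2008). Simon (2015) relates finite VC dimension to the measure of boundaries. Our proofs also use VC symmetrization, the testing methods of Le Cam, Ingster and Assouad, and the Gaussian rotation argument (Ledoux, 1994; Kindler and O'Donnell, 2012).

## 5. Results for Standard Reference Distributions

Let $t=V\log(em/V)/(\lambda m)$ be small. At constant confidence, Theorems 3.3 and 3.4 turn known isoperimetric inequalities into learning curves.

| Reference distribution | Minimax error with one normal sample | Source of the profile |
|---|---|---|
| Uniform on $(0,1)^d$ | $\Theta_d\big(t^{d/(d-1)}\big)$ | relative isoperimetric inequality |
| Standard Gaussian | $\Theta\big(t/\sqrt{\log(1/t)}\big)$ | Borell (1975) |
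| Product Laplace | $\Theta(t)$ | Bobkov and Houdré (1997) |
| Isotropic log-concave | $O\big(t\sqrt{\log d}\big)$ | Klartag (2023) |

**Deep networks.** ReLU or leaky ReLU networks with $W$ weights and $L$ layers have $V=O(WL\log W)$ (Bartlett et al., 2019). Let $\mu$ be Gaussian, and let a fraction $b$ of the Universum follow the normalized measure $\sigma$ on $\partial S$. Up to logarithms, $WL\operatorname{Per}(S)/(b\varepsilon)$ Universum samples and one normal sample then give error $\varepsilon$. Every layer is learned, and no anomaly is observed.

**Contradictions against labels.** Fix $V$ and $\lambda$, and let $m$ grow. With $m$ labeled examples from $\mu$, the minimax error is $\Theta(V/m)$. Contradictions are therefore asymptotically better than labels exactly when $J(t)=o(t/\log(1/t))$ as $t\to0$. On the cube they win by a power of $m$. Under the Gaussian measure they lose by a factor of order $\sqrt{\log m}$.

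## 6. Conclusions

A Universum that covers the decision boundary can replace all but one of the training samples, for any model of finite VC dimension. Maximal contradiction with a perimeter tie-break controls missed anomalies as well as false alarms. Its learning curve is the isoperimetric profile of the reference distribution, and no learner does better in the worst case. Appendix B lists the limitations and open questions.

## A. Proofs

Regions are closed under Boolean operations. We use three further facts from Ambrosio et al. (2000).

- **(G1)** (De Giorgi; Theorem 3.59.) If $z\in\partial T$, then $(T-z)/r$ converges locally in measure, as $r\to0$, to a halfspace whose boundary passes through the origin.
- **(G2)** (Federer; Theorem 3.61.) $\sigma$-almost every point of $\Omega$ lies in $\partial T\cup\operatorname{dec}(T)$.
- **(G3)** (Theorem 3.9.) If $\operatorname{Per}(A)<\infty$ and $\eta>0$, there is $\varphi\in C^\infty(\Omega)$ with $\int|\varphi-\mathbb 1_A|\,d\mu\le\eta$ and $\int|\nabla\varphi|\,d\mu\le\operatorname{Per}(A)+\eta$.

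Fact (G3) is stated there without a weight. Its proof mollifies the pieces of a locally finite partition of unity. The same proof applies here, since the radii can be chosen so that $p$ varies by a factor arbitrarily close to $1$ within each mollification radius.

### A.1 Two lemmas, and the proof of Proposition 2.2

**Lemma A.1.** For regions $S$ and $T$, we have $\partial(S\triangle T)=\partial S\,\triangle\,\partial T$ up to a $\sigma$-null set.

*Proof.* By (G1) and (G2), at $\sigma$-almost every point each of $S$, $T$ and $S\triangle T$ has a limit under rescaling. The limit is a halfspace if the point lies on the reduced boundary of that set. Otherwise it is $\emptyset$ or $\mathbb R^d$.

The limit for $S\triangle T$ is the symmetric difference of the other two limits. If exactly one of those is a halfspace, so is their symmetric difference. In all other cases the symmetric difference is invariant under $x\mapsto-x$ up to a null set, so it is not a halfspace. ∎

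**Lemma A.2.** Let $E_T\subseteq F_T$ be sets indexed by $T\in\mathcal H$. Suppose that for any $2m$ points $z_i$ there is a family of at most $(4em/V)^V$ index sets such that every $T$ has a member $B$ with $\{i:z_i\in E_T\}\subseteq B\subseteq\{i:z_i\in F_T\}$. Draw $m$ i.i.d. points from any distribution $U$. Then each of the following holds for all $T$ simultaneously, with probability at least $1-\delta/2$:
$$\text{(a)}\quad mU(E_T)\le8(\#F_T+k_m),\qquad\qquad\text{(b)}\quad \#E_T\le8\big(mU(F_T)+k_m\big).$$

*Proof.* Write $k=k_m$. Draw a second, independent sample of size $m$, and denote its counts by $\#'$.

Suppose that (a) fails for $T$. Then $mU(E_T)\ge8$, so Chebyshev's inequality gives $\#'E_T\ge mU(E_T)/2$ with probability at least $1/2$. In that case the index set $B$ of $T$ satisfies $\#'B\ge4(\#B+k)$.

Suppose that (b) fails for $T$. Markov's inequality gives $\#'F_T\le2mU(F_T)$ with probability at least $1/2$. In that case $\#B\ge4(\#'B+k)$.

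The two conclusions are symmetric, so we bound the probability of the first. Fix the $2m$ points, and swap the $j$th points of the two samples independently with probability $1/2$. Fix $B$. Let $b$ be the number of pairs with exactly one index in $B$. Let $X\sim\mathrm{Bin}(b,1/2)$ count those pairs whose index in $B$ goes to the first sample.

The inequality $\#'B\ge4(\#B+k)$ implies $b\ge5X+4k$. Hence $b\ge4k$ and $X\le b/5$. By Hoeffding's inequality this has probability at most $e^{-0.72k}\le2^{-k}$. Each failure probability is therefore at most $2(4em/V)^V2^{-k}=\delta/2$. ∎

*Proof of Proposition 2.2.* Apply (a) to the normal sample with $E_T=F_T=S\setminus T$. The hypothesis of the lemma holds by Sauer's lemma. The selected set $T$ then has $\mu(S\setminus T)\le8k_n/n$. Since $\mu(T)\le\mu(S)$, we also have $\mu(T\setminus S)\le\mu(S\setminus T)$. ∎

### A.2 Proof of Proposition 3.2

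Each $T\in\mathcal H$ gives every $z_i$ one of three types: in $\partial T$, in $\operatorname{dec}(T)$, or neither. Only finitely many type vectors occur. Choose one representative in $\mathcal H$ for each. It suffices to treat the representatives.

Let $\xi$ be uniform in the unit ball, and consider the probability that $T$ separates the pair $z_i\pm r\xi$. As $r\to0$, this probability tends to $1$ if $z_i\in\partial T$, by (G1). It tends to $0$ if $z_i\in\operatorname{dec}(T)$.

There are finitely many representatives and finitely many points. So for some $r$ and $\xi$, every representative separates the pair at each of its boundary points $z_i$, and at none of its decided points $z_i$.

Let $B_T=\{i:T\text{ separates }z_i\pm r\xi\}$. This set satisfies both inclusions. It is determined by the trace of $T$ on the $2M$ fixed points $z_i\pm r\xi$. By Sauer's lemma there are at most $(2eM/V)^V$ such traces. ∎

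### A.3 Proof of Theorem 3.3

Write $k=k_m$. We apply Lemma A.2 twice, with index sets derived from Proposition 3.2 for $M=2m$.

*Noise yields few contradictions.* Take $E_T=\partial T\setminus\partial S$ and $F_T=\Omega\setminus(\operatorname{dec}(T)\cup\partial S)$. The index sets are $B\setminus\{i:z_i\in\partial S\}$. By Lebesgue's density theorem $F_T$ is Lebesgue null, so $U(F_T)=0$. Part (b) gives
$$\#(\partial T\setminus\partial S)\le8k\quad\text{for all }T\in\mathcal H.\tag{6}$$

*Omitted boundary is noticed.* Take $E_T=\partial S\cap\operatorname{dec}(T)$ and $F_T=\partial S\setminus\partial T$. The index sets are $\{i:z_i\in\partial S\}\setminus B$. Part (a) gives
$$mU(\partial S\cap\operatorname{dec}(T))\le8\big(\#(\partial S\setminus\partial T)+k\big)\quad\text{for all }T\in\mathcal H.\tag{7}$$

Both hold with probability at least $1-\delta$. Assume that they do. By (6), $\#\partial T\le\#\partial S+8k$ for every $T$. So $S$ is feasible in (1), and $\operatorname{Per}(\hat S)\le\operatorname{Per}(S)$. Feasibility of $\hat S$, together with (6), gives
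$$\#(\partial S\setminus\partial\hat S)=\#\partial S-\#\partial\hat S+\#(\partial\hat S\setminus\partial S)\le16k .$$
By (7), $U(\partial S\cap\operatorname{dec}(\hat S))\le136k/m$. By (G2) and the definition of $\psi$,
$$\sigma(\partial S\setminus\partial\hat S)=\sigma(\partial S\cap\operatorname{dec}(\hat S))\le\psi(136k/m).$$
Lemma A.1 now yields
$$\operatorname{Per}(S\triangle\hat S)=\operatorname{Per}(\hat S)-\operatorname{Per}(S)+2\sigma(\partial S\setminus\partial\hat S)\le t .$$
A set and its complement have the same perimeter, so $S\triangle\hat S$ or its complement has measure at most $J(t)$. Thus one of $\hat S$ and $\Omega\setminus\hat S$ has error at most $J(t)$. The independent sample $x_1$ falls outside that set with probability at most $J(t)/\mu(S)$. ∎

### A.4 Proof of Theorem 3.4

We surround a nearly isoperimetric set by $N$ almost coincident sheets. Whether the set is normal depends on the parity of the number of sheets. In each patch we delete one sheet, at a height chosen so that the deletion cannot be detected. The first lemma makes that choice.

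**Lemma A.3.** Let $N\ge2$, and let $Q_0$ be uniform on $[v]^2\times\mathbb Z_N$. For $\mathbf a=(a,a')\in\mathbb Z_N^v\times\mathbb Z_N^v$, let $Q_{\mathbf a}$ be uniform on $\{(i,j,\ell):\ell\ne a_i+a'_j\}$. Let $\bar Q$ be the average of $Q_{\mathbf a}^{\otimes m}$ over all $\mathbf a$. If $16m\le vN\log N$, then $\mathrm{TV}(\bar Q,Q_0^{\otimes m})\le1/7$.

*Proof.* Draw $\mathbf a$ and $\mathbf b$ independently and uniformly. Let $O$ be the fraction of pairs $(i,j)$ with $a_i+a_j'=b_i+b_j'$. Counting the common support gives
$$\mathbb E_{Q_0}\frac{dQ_{\mathbf a}}{dQ_0}\frac{dQ_{\mathbf b}}{dQ_0}=\frac{N^2}{(N-1)^2}\Big(1-\frac2N+\frac ON\Big)=1+\frac{N}{(N-1)^2}\Big(O-\frac1N\Big).$$
Consequently
$$1+\chi^2(\bar Q,Q_0^{\otimes m})\le\mathbb E\exp\big(\tau v(O-1/N)\big),\qquad \tau=\frac{mN}{v(N-1)^2}\le\frac{\log N}4 .$$

Let $\pi$ be the empirical distribution of the $v$ independent uniform values $a_i-b_i$. Let $\bar\pi$ be uniform on $\mathbb Z_N$. Then
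$$v(O-1/N)=\sum_j\big(\pi(b'_j-a'_j)-1/N\big).$$
Given $\pi$, the summands are independent, centered and at most $1$, with variance $\|\pi-\bar\pi\|_2^2/N$. For $y\le\tau$ we have $e^y\le1+y+e^\tau y^2/2$. Hence
$$1+\chi^2\le\mathbb E\exp\big(\omega v\|\pi-\bar\pi\|_2^2\big),\qquad\omega=\frac{\tau^2e^\tau}{2N}\le\frac{\log^2N}{32N^{3/4}}\le\frac1{32}.$$

By Jensen's inequality, we may replace $\bar\pi$ by an independent copy of $\pi$. This replaces $v(\pi-\bar\pi)$ by $\sum_i\epsilon_iy_i$, where the $\epsilon_i$ are independent random signs and $\|y_i\|^2\le2$. Condition on the $y_i$, and let $g$ be a standard Gaussian vector. Then
$$\mathbb E\,e^{\frac\omega v\|\sum\epsilon_iy_i\|^2}=\mathbb E\,e^{\sqrt{2\omega/v}\,\sum\epsilon_i\langle g,y_i\rangle}\le\mathbb E\,e^{\frac\omega v\sum\langle g,y_i\rangle^2}\le\frac1v\sum_i\mathbb E\,e^{\omega\langle g,y_i\rangle^2}\le(1-4\omega)^{-1/2}.$$
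So $\chi^2\le\sqrt{8/7}-1$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}<1/7$. ∎

**Parameters.** Let $v=\lfloor V/12\rfloor$. Let $N$ be the least positive even integer with $16m\le vN\log N$. Then $N\le Cm/(V\log(em/V))$. Choose $c$ so that $t=cV\log(em/V)/(\lambda m)$ satisfies $4Nt\le1/\lambda$. We have $\varepsilon=J(t)>0$, because small balls have small perimeter. Below, $o(1)$ denotes a quantity that the construction can make arbitrarily small, with $m,n,v,N$ fixed.

**Step 1: a smooth set.** Take a region $A$ with $\operatorname{Per}(A)\le t$ and $\mu(A)=\varepsilon-o(1)$. Take $\varphi$ from (G3), and let $G(s)=\sigma(\{\varphi=s\})$. The coarea formula gives $\int G\le t+o(1)$. So $G<3t$ on a subset of $(1/4,3/4)$ of positive measure.

In this subset choose $s_*$ that is both a regular value of $\varphi$ (Sard's theorem) and a Lebesgue point of $G$. The set $A_*=\{\varphi>s_*\}$ has measure $\varepsilon+o(1)$. Since $\Omega$ is connected, $G(s_*)>0$. Let $\sigma_*$ be the restriction of $\sigma$ to $\{\varphi=s_*\}$.

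**Step 2: patches.** Distinct hyperplanes meet in $\sigma$-null sets, so only countably many hyperplanes have positive $\sigma_*$-measure. Choose a direction that is normal to none of these. Hyperplanes normal to that direction cut $\Omega$ into $v^2$ slabs $Z_{ij}$, each of $\sigma_*$-measure $(1+o(1))G(s_*)/v^2$. By Fubini's theorem, we may perturb the offsets so that each dividing hyperplane has finite $\sigma$-measure.

**Step 3: sheets.** Since $s_*$ is a Lebesgue point, there is a sequence of distinct regular values $s\to s_*$ with $G(s)\to G(s_*)$. By the implicit function theorem, the measures $\sigma|_{\{\varphi=s\}}$ converge to $\sigma_*$ against compactly supported continuous functions. Their total masses also converge, so they converge weakly.

We can therefore choose regular values $s_0<\dots<s_{N-1}$ near $s_*$ with the following properties.

- Every piece $Z_{ij}\cap\{\varphi=s_\ell\}$ has $\sigma$-measure $(1+o(1))G(s_*)/v^2$.
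- The layer $\Lambda=\{s_0\le\varphi\le s_{N-1}\}$ has $\mu$-measure $o(1)$.
- The dividing hyperplanes meet $\Lambda$ in total $\sigma$-measure $o(1)\,G(s_*)$.

The last two follow from continuity of finite measures, since $\{\varphi=s_*\}$ is $\mu$-null and meets each dividing hyperplane in a $\sigma$-null set.

**Step 4: the class.** Let $A_\ell=\{\varphi>s_\ell\}$, with indices taken modulo $N$. Define
$$S_0=\Omega\triangle A_0\triangle\cdots\triangle A_{N-1},\qquad S_{\mathbf a}=S_0\,\triangle\bigcup_{i,j}\big(Z_{ij}\cap A_{a_i+a'_j}\big).$$
Let $\mathcal H$ consist of these sets. Since $N$ is even, $S_0$ is within measure $o(1)$ of $\Omega$. Every $S_{\mathbf a}$ is within measure $o(1)$ of $\Omega\setminus A_*$. So all members have measure at least $1/3$.

The boundary of $S_0$ consists of all $v^2N$ pieces. Off the dividing hyperplanes, the boundary of $S_{\mathbf a}$ consists of the pieces with $\ell\ne a_i+a_j'$. On those hyperplanes it lies inside $\Lambda$. So all perimeters are positive and at most $(1+o(1))NG(s_*)\le4Nt\le1/\lambda$.

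To bound the VC dimension, view $\mathbf a$ as a point of $\{0,\dots,N-1\}^{2v}\subset\mathbb R^{2v}$. Let $x\in Z_{ij}$ lie in exactly $\ell$ of the nested sets $A_0,\dots,A_{N-1}$. Whether $x\in S_{\mathbf a}$ is determined by comparing $a_i+a'_j$ with $\ell-\frac12$, $N-\frac12$ and $N+\ell-\frac12$. So $12v$ points give $36v$ hyperplanes in $\mathbb R^{2v}$, which have at most $(18e)^{2v}$ cells. Since $(18e)^{2v}+1<2^{12v}$, no $12v$ points are shattered by $\mathcal H$.

**Step 5: testing.** Compare the target $S_0$ with the target $S_{\mathbf a}$ for a uniformly random $\mathbf a$. Call $1-\mathrm{TV}$ the *overlap* of two laws.

Up to total variation $o(1)$, a contradiction is generated by drawing a piece from $Q_0$ or $Q_{\mathbf a}$, and then a point of that piece from the normalized measure $\sigma$. By Lemma A.3, the two laws of the Universum sample have overlap at least $6/7-o(1)$.

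Up to $o(1)$, the normal samples have laws $\mu^{\otimes n}$ and $\mu(\cdot\mid\Omega\setminus A_*)^{\otimes n}$. These have overlap $(1-\mu(A_*))^n$. The overlap of product laws is at least the product of the overlaps. So the two error probabilities of any test sum to at least $\frac67(1-\varepsilon)^n-o(1)$, and one of them is at least $(1-\varepsilon)^n/3$.

Apply this to the test that asks whether the learner's output is closer to $\Omega$ or to $\Omega\setminus A_*$. Whenever this test errs, the learner's error is at least $\mu(A_*)/2-o(1)\ge\varepsilon/3$. If the larger error probability occurs for the random target, then some fixed $S_{\mathbf a}$ attains at least the average. ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** If $n\ge V$, Proposition 2.2 with $\delta=1/n$ gives $R\le CV\log(en)/n$. If $n<V$, that bound is trivial.

A $\lambda$-covering Universum forces $\operatorname{Per}(S)\le1/\lambda$. Discard the members of $\mathcal H$ with larger perimeter, and run (1) with $\delta=(V/m)^2$. Let $A=S\triangle\hat S$. By Theorem 3.3, $\operatorname{Per}(A)\le Ct$ with probability at least $1-\delta$. Also, $\operatorname{Per}(A)\le2/\lambda\le2tm/V$ always. Hence
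$$\mathbb E\operatorname{Per}(A)^2\le Ct^2.\tag{8}$$
On the cube, $J(y)\le C_d\,y^{d/(d-1)}$. Orienting by $x_1$ gives expected error at most $4\,\mathbb E J(\operatorname{Per}(A))$. By (8), this is at most $C_d\,t^{d/(d-1)}$.

It remains to obtain the term $tn^{-1/d}$. We may assume that $t\ge n^{-(d-1)/d}$ and that $n$ exceeds a large constant, since otherwise the bounds $1$ and $C_dt^{d/(d-1)}$ suffice. Divide $\Omega$ into cubes $D$ of side $h$, where $C\log n\le nh^d\le C_d\log n$ and $C$ is large.

In each cube, let $D^+$ be the larger of $D\cap\hat S$ and $D\setminus\hat S$. If $D^+$ contains at least $n\mu(D^+)/2$ normal samples, accept $D^+$ and reject the rest of $D$. Otherwise do the reverse. The two options have errors $\mu(D\cap A)$ and $\mu(D\setminus A)$, in some order. Let $e_D$ be the smaller of the two.

- If $e_D>\mu(D)/20$, either option has error at most $20e_D$.
- If $e_D\le\mu(D)/20$, the better option agrees with $S$ on at least $9/10$ of $D^+$. If that option accepts $D^+$, the expected count in $D^+$ is at least $0.9\,n\mu(D^+)$. If it rejects $D^+$, the expected count is at most $0.3\,n\mu(D^+)$, because $\mu(S)\ge1/3$. By Chernoff's bound, the rule picks the better option with probability at least $1-1/n$.

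The Poincaré inequality on each cube gives $\sum_De_D\le C_d\,h\operatorname{Per}(A)$. By (8), the expected error is at most $C_d\,ht+1/n$. Since $1/n\le tn^{-1/d}$, this is at most $C_d\,t(\log n/n)^{1/d}$.

**Lower bound.** Place $q$ balls of volume $w$, with disjoint closures, inside the cube. For a small constant $c_d'$, choose $q$ and $w$ as follows.

- If $t\le n^{-(d-1)/d}$, take $q=1$ and $w=c_d'\,t^{d/(d-1)}$.
- Otherwise, take $q=\lfloor\min\{V/12,\ n,\ tn^{(d-1)/d}\}\rfloor$ and $w=c_d'/n$.

In both cases the balls fit, $w\le1/(4n)$, and $c_d\rho\le qw\le1/4$. Moreover $qw^{(d-1)/d}\le(c_d')^{(d-1)/d}\,t$.

Carry out Steps 2–4 of Appendix A.4 around each ball, with concentric spheres as sheets. Use $v=\lfloor V/(12q)\rfloor$, and the least positive even $N$ with $32m/q\le vN\log N$. Then $N\le C/(\lambda t)$.

Let the target make a separate choice, $S_0$ or some $S_{\mathbf a}$, at each ball. The resulting class has VC dimension at most $12vq\le V$, and its members have measure at least $1/2$. Let $U$ give mass $1/q$ to the boundary around each ball, spread in proportion to $\sigma$. That boundary has measure at most $C_dNw^{(d-1)/d}$, which is at most $1/(\lambda q)$ when $c'_d$ is small. So $U$ is $\lambda$-covering.

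Draw the choices independently: at each ball take $S_0$ with probability $1/2$, and otherwise a uniform $S_{\mathbf a}$. Fix one ball and condition on the choices at all the others.

The set of Universum indices that fall at this ball has the same law under both alternatives. It has size at most $2m/q$ with probability at least $1/2$. By Lemma A.3, the two Universum laws have overlap at least $3/7-o(1)$. The two laws of the normal sample have overlap at least $(1-2w)^n-o(1)\ge1/2-o(1)$.

So every test between the two alternatives errs with probability at least $1/10$. Apply this to the test that asks whether the learner accepts at least half of the ball. The learner's expected error on the ball is then at least $w/20-o(1)$. Summing over the balls gives $R\ge c\,qw\ge c_d\rho$. ∎

### A.6 Proof of Theorem 3.6

Call a pair *clean* if it is produced by (4) from the exact boundary point $u$ in place of $\tilde u$. Let $q(T)$ be the probability that $T$ fails to separate a clean pair.

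**Step 1: observed pairs are nearly clean.** Given $u,\tilde u,\theta,\xi$, both pairs are Gaussian with covariance $\sin^2\!s\cdot I_{2d}$. Their means differ by at most $\sqrt2\Delta$. So their laws are within total variation $\Delta/s=\alpha$.

**Step 2: the target separates most pairs.** The first point of a clean pair equals $u\cos\theta'+\xi'\sin\theta'$, where $\cos\theta'=\cos s\cos\theta$. In particular $\theta'\le2r\le1$. The vector $\xi'$ is standard Gaussian and independent of $u$. Its correlation with $-\xi$ is $\cos\zeta$, where $\zeta=\arctan(\tan s/\sin\theta)$.

The signs of $\langle\xi',\nu\rangle$ and $\langle-\xi,\nu\rangle$ therefore differ with probability $\zeta/\pi\le\min\{1,Cs/\theta\}$. The average of this bound over $\theta$ is at most $C\alpha\log(1/\alpha)$. Combining it with (3), the first point has label $\mathbb 1\{\langle\xi,\nu\rangle<0\}$ except with probability at most $2\alpha+C\alpha\log(1/\alpha)$.

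In the same way, the second point has label $\mathbb 1\{\langle\xi,\nu\rangle>0\}$ except with the same probability. Hence $q(S)\le C\alpha\log(1/\alpha)$.

**Step 3: sampling.** Apply Lemma A.2 to the observed pairs, taking $E_T=F_T$ to be the set of pairs that $T$ does not separate. Sauer's lemma on $4m$ points gives the hypothesis. With probability at least $1-\delta$, both parts of the lemma hold. Part (b), with Steps 1 and 2, shows that $S$ is feasible in (5). So $\operatorname{NS}(\hat S)\le\operatorname{NS}(S)$. Part (a), with Step 1, gives $q(\hat S)\le C\beta$.

**Step 4: from contradictions to noise pairs.** Let $Y_\theta=Y\cos\theta+Z\sin\theta$ for independent standard Gaussian vectors $Y,Z$. If $S$ separates $(Y_0,Y_r)$, then almost surely $Y_\theta\in\partial S$ for some $\theta\in[0,r]$. This is because the arc almost surely avoids all faces of dimension at most $d-2$.

Parametrize such $(Y,Z)$ by the crossing time $\theta$, the position $u=Y_\theta$ and the velocity $\xi=dY_\theta/d\theta$. The map $(Y,Z)\mapsto(u,\xi)$ is a rotation of $\mathbb R^{2d}$, so it preserves the Gaussian density. The rotation flow crosses $\partial S\times\mathbb R^d$ with normal speed $|\langle\xi,\nu(u)\rangle|$. For every measurable $F\ge0$, the area formula therefore gives
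$$\begin{aligned}&\mathbb E\big[\mathbb 1\{S\text{ separates }(Y_0,Y_r)\}\,F(Y_0,Y_r)\big]\\&\qquad\le r\operatorname{Per}(S)\,\mathbb E\Big[|\langle\xi,\nu(u)\rangle|\;F\big(u\cos\theta-\xi\sin\theta,\ u\cos(r-\theta)+\xi\sin(r-\theta)\big)\Big].\end{aligned}\tag{9}$$
On the right, $u,\theta,\xi$ are distributed as for a clean pair.

Put $X=Y_0\cos s+g\sin s$ and $X'=Y_r\cos s+g'\sin s$. This pair has the law that defines $\operatorname{NS}$. Let $F(Y_0,Y_r)$ be the conditional probability that $\hat S$ does not separate $(X,X')$. The expectation on the right of (9) is then the integral of the absolute value of a standard Gaussian over an event of probability $q(\hat S)\le C\beta$. So it is at most $C\beta\sqrt{\log(1/\beta)}$.

Next apply (9) with $s$ in place of $r$ and $F=1$. It shows that $S$ separates each of $(Y_0,X)$ and $(Y_r,X')$ with probability at most $s\operatorname{Per}(S)=\alpha r\operatorname{Per}(S)$. Altogether,
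$$p_0:=\mathbb P\big[S\text{ separates }(X,X')\text{ and }\hat S\text{ does not}\big]\le Cr\operatorname{Per}(S)\,\beta\sqrt{\log(1/\beta)} .$$
The set $A=S\triangle\hat S$ separates a pair exactly when one of $S$ and $\hat S$ does and the other does not. So
$$\operatorname{NS}(A)=\operatorname{NS}(\hat S)-\operatorname{NS}(S)+2p_0\le2p_0 .$$

**Step 5: isoperimetry at scale $r$.** Let $H(\theta)$ be the probability that $A$ separates $(Y_0,Y_\theta)$. The Hermite expansion gives $H(\theta)=2\sum_\ell(1-\cos^\ell\theta)\,w_\ell$ with $w_\ell\ge0$. So $H$ is nondecreasing on $[0,\pi/2]$, and in particular $H(r)\le\operatorname{NS}(A)$.

Split $[0,\pi/2]$ into $M=\lceil\pi/(2r)\rceil$ equal steps. The process $Y_\theta$ is stationary, and $Y_0$ and $Y_{\pi/2}$ are independent. A union bound over the steps gives
$$\min\{\mu(A),1-\mu(A)\}\le2\mu(A)(1-\mu(A))=H(\pi/2)\le M\,H(r)\le Cp_0/r .$$
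Substituting the bound on $p_0$ completes the proof. ∎

## B. Future Research

**Weaker assumptions.** The Universum must contain some samples on or near the true boundary. Our bounds say nothing about pure noise, which DOC³ also uses with empirical success. They also require a known reference distribution. We do not know whether an unknown log-concave distribution can be handled with polynomially many samples.

**Optimization.** Rules (1) and (5) penalize perimeter and noise sensitivity, whereas DOC³ penalizes the norm of the weights. Whether weight decay or gradient descent achieves similar guarantees is open.

**Sharper special cases.** The lower bounds concern the worst class of a given VC dimension, and a particular architecture may be easier to learn. We also do not claim that the exponent $1/3$ of $\Delta$ in Theorem 3.6 is optimal.
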